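# When Are Crowds Wiser?

Claude

*Autonomous unpublished manuscript*

## The exact causal condition for the finite jury theorem

**Abstract**

One conclusion of Condorcet's jury theorem is that a finite group is more reliable than a single member. We determine exactly which causal networks guarantee this conclusion. We consider finite networks and any finite number of alternatives, and assume that opinions cause neither each other nor the variables on which probabilities are conditioned, which include the state. A simple merging procedure assigns to each network a *depth* $d\in\{1,2,\dots,\infty\}$. Some voting rule, possibly randomized, beats the individual under all compatible probabilities with equally competent voters if and only if $d=1$. A three-person arbitration rule then does so. If the rule may be tuned to the voters' competence margin $m$, the best guaranteed advantage has exact order $m^d$ as $m\to0$, and is zero for small $m$ if $d=\infty$. Every depth occurs. We also characterize the networks on which majority and plurality voting by equally competent voters are never worse than an individual.

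## 1 Introduction

How much independence does a group need in order to be wiser than its members? And can this be read off the causal structure in which the members form their opinions? Real committees are neither fully independent nor fully dependent. Two members have read the same report, two others had the same teacher, and a fifth knows none of them.

Dietrich and Spiekermann (2012) give causal conditions under which opinions are independent, and derive jury theorems from that independence. This route is closed to the committee just described. One can restore independence by conditioning on the report and the teacher. But the competence premise then changes, since it now concerns what people believe *given* a report that may be misleading. What one would like to know is which causal networks deliver the conclusion that crowds are wiser, whether or not they deliver independence.

This paper answers that question for the comparison between a finite group and an individual. The network is known, the mechanisms along its arrows are unknown, and a guarantee must hold for all mechanisms under which the voters are competent. Opinions are assumed not to cause each other or the conditioning variables.

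We first define the depth of a network (Section 2). Depth one is necessary and sufficient for a single rule to beat the individual at every common level of competence. Finite depth is necessary and sufficient if the rule may vary with that level, and the depth is then the exponent of the best guaranteed advantage as competence approaches chance (Section 3). As an application, we prove converses of the classical theorems on majority and plurality voting (Section 4). Two networks can imply the same independence relations among the opinions and the state, although one supports a jury theorem and the other supports none.

For independent voters, the finite jury theorem has been extended to unequal competence (Ben-Yashar and Paroush 2000) and to many alternatives (List and Goodin 2001). For dependent voters, existing results impose conditions on correlations or on the joint distribution. See Ladha (1992), Berend and Sapir (2007) and Kaniovski (2010) for finite groups, and Peleg and Zamir (2012) and Pivato (2017) for the limit. Dietrich and List (2004) and Tilley (2014) study particular families of causal networks.

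Our worst-case criterion comes from robust aggregation. If dependence is unrestricted, nothing beats the best single source in a binary decision (de Oliveira, Ishii and Lin 2026; see also Arieli et al. 2025). Neyman and Roughgarden (2021) give an informational condition under which a random forecaster can be beaten. The present results locate the causal boundary between Condorcet's case and the case of unrestricted dependence. To our knowledge, that boundary has not been determined before. Borrowed tools are credited where they are used.

## 2 Sources, competence and the depth of a network

Voters $i\in N=\{1,\dots,n\}$ hold opinions $\mathbf o_i$ about a state $\mathbf x$. The opinions and the state range over a set $A$ of $K\ge2$ alternatives, and an opinion is correct if it equals the state. These variables belong, with finitely many others, to a *causal network*, that is, a directed acyclic graph. A *model* specifies finite ranges for the other variables and a probability function satisfying the Markov condition for the network (Pearl 2000).

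We fix a set $Z$ of variables, the *background*, which contains the state and no opinion. The choice $Z=\{\mathbf x\}$ gives Condorcet's state-conditional perspective. Adding all common causes gives the problem-conditional perspective of Dietrich and Spiekermann. An intermediate choice might add the influences to which everyone is exposed and leave out the local ones. From now on a network comes with its background, and we assume the following.

**Standing assumption.** No opinion is a cause of another opinion or of a background variable.

A *situation* is a model together with a value $z$ of the background that has positive probability. It includes a value $x$ of the state. All probabilities in a situation are conditional on $z$. Voter $i$ has *competence* $p_i=\Pr(\mathbf o_i=x)$ and *margin*
$$m_i=\min_{y\ne x}\,[\Pr(\mathbf o_i=x)-\Pr(\mathbf o_i=y)].$$
We use a weak and a strong competence condition.

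**Competence.** For every voter $i$, $m_i>0$ and $p_i<1$.

**Classical Competence (with margin $m\in(0,1)$).** Every opinion has the distribution $\pi_x$ that gives probability $p=m+\frac{1-m}{K}$ to $x$ and $\frac{1-m}{K}$ to each other alternative.

A *rule* $F$ assigns to each profile $o\in A^n$ a lottery $(F_y(o))_{y\in A}$. It may be tailored to the network, but it sees only the opinions. Its *reliability* in a situation is the probability that it selects $x$.

**Safety.** The reliability is at least $p$ in every situation satisfying Classical Competence, whatever the margin.

**Superiority.** The reliability exceeds $p$ in every such situation.

The finite jury theorem says that majority voting is superior if $K=2$, $n\ge3$ is odd, and the network guarantees independence.

To describe general networks, call a directed path a *route* if none of its variables, except possibly the last, belongs to $Z$. For an opinion or background variable $\mathbf t$, let $\mathrm{Up}(\mathbf t)$ consist of $\mathbf t$ and all variables with a route to $\mathbf t$. The *sources* are the classes of the finest partition of the variables that keeps each set $\mathrm{Up}(\mathbf t)$, $\mathbf t\in Z$, within one class. If the background variables have no causes, each variable is its own source. Otherwise, the definition accounts for the dependence created by conditioning on a common effect.

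A source *reaches* voter $i$ if it meets $\mathrm{Up}(\mathbf o_i)$. Let $S_i$ be the set of sources reaching $i$. It contains at least the source $\{\mathbf o_i\}$. For a non-empty group $C\subseteq N$, let
$$S(C)=\bigcap_{i\in C}S_i .$$
Groups $C$ and $D$ are *separated* if $S(C)\cap S(D)=\emptyset$. Two voters who are not separated are *linked*, and $\mathrm{Sep}(i)$ is the set of voters separated from $i$. A network guarantees independence given the background exactly when no two voters are linked (by Lemma 1 in the appendix).

Our central definition has a simple motivation. Suppose $i$ is separated from both $j$ and $l$. Whenever one of $j$ and $l$ is right and the other wrong, $i$ tends to side with the right one, and the group can profit from this. The profit disappears if $j$ and $l$ always agree. But voters who always agree can only be responding to sources that reach them all. They then behave like one voter with fewer sources, and this may create new separations.

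Formally, call a partition $P$ of $N$ *coherent* if $S(C)\ne\emptyset$ for each cell $C$. For coherent $P$, let $P^+$ be the finest coarsening of $P$ in which two cells are merged whenever some cell of $P$ is separated from both.

**Depth.** Let $P_0$ be the partition into single voters, and let $P_{r+1}=P_r^+$ as long as $P_r$ is coherent. The *depth* $d$ is the first $r$ for which $P_r$ is not coherent. If there is no such $r$, then $d=\infty$.

There can be at most $n-1$ rounds with a merger, so the depth is computable in polynomial time. Table 1 gives examples. In each of them $Z=\{\mathbf x\}$, the state directly causes every opinion, and only the opinions have causes.

*Table 1: Some networks and their depths.*

| | voters | shared causes other than the state | depth |
|---|---|---|---|
| (i) | $n\ge3$ | none | 1 |
| (ii) | 5 | one for each pair of neighbors in a ring | 1 |
| (iii) | 4 | one for each of $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ | 1 |
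| (iv) | 4 | one for $\{1,2,3\}$ | $\infty$ |
| (v) | 5 | one for each pair except $\{1,2\}$, $\{1,3\}$, $\{4,5\}$ | 2 |
| (vi) | $n\ge5$ | one for each pair | $\infty$ |

In (v), voter 1 is separated from 2 and 3, who merge in the first round. The cell $\{2,3\}$ is separated from each of 1, 4 and 5. These three merge in the second round, and no source reaches them all.

## 3 The causal foundation of the finite jury theorem: a general theorem

The following rule is defined on every network.

**Arbitration.** Draw two voters $j$ and $l$ independently and uniformly. If some voters are separated from both, draw one of them, $i$, uniformly, and adopt her opinion if it equals that of $j$ or $l$. In all other cases, toss a fair coin between the opinions of $j$ and $l$.

**Theorem 1.** *Under the standing assumption, the following are equivalent.*

*(a) Some rule is superior.*

*(b) In every situation satisfying Competence, the reliability of Arbitration exceeds the average competence $\frac1n\sum_ip_i$.*

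*(c) The network has depth one.*

So if any rule obeys a finite jury theorem, then Arbitration does, even with unequal competences. The condition does not depend on the number of alternatives. It is much weaker than independence: in example (ii), no three voters are pairwise separated.

Examples (iii) and (iv) imply exactly the same conditional independence relations among the opinions and the state. Yet only (iii) admits a superior rule. Hence no list of such relations characterizes the networks that support the finite jury theorem.

A designer who knows something about the voters' competence can do more. Define the *best guaranteed advantage* by
$$\mathrm{Adv}(m)=\sup_F\ \inf\ (\text{reliability of }F)\ -\ p ,$$
where the infimum runs over all situations satisfying Classical Competence with margin $m$. Following one voter shows that $\mathrm{Adv}(m)\ge0$.

**Theorem 2.** *Under the standing assumption, let $d$ be the depth.*

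*(a) If $d<\infty$, then for each $m\in(0,1)$ there is a rule which, in every situation where all margins are at least $m$, exceeds the average competence by at least*
$$\big(1-\max_ip_i\big)\Big(\frac{m}{24Kn^5}\Big)^{d}.$$

*(b) There is a constant $c$, depending only on the network and $K$, such that $\mathrm{Adv}(m)\le(cm)^k$ for all $m\in(0,1)$ and all integers $k$ with $1\le k\le d$.*

*Consequently, if $d<\infty$, then $\mathrm{Adv}(m)>0$ for all $m$, and $\mathrm{Adv}(m)=\Theta(m^d)$ as $m\to0$. If $d=\infty$, then $\mathrm{Adv}(m)=0$ for all $m<1/c$.*

Each round of merging thus costs one factor of $m$. The resulting hierarchy is infinite.

**Proposition 1.** *For every integer $d\ge1$ there is a network of depth $d$ with $2d+1$ voters.*

At infinite depth, a crowd of highly competent voters may still be wiser than its members. For $B\subseteq N$, let $\kappa(B)$ be the largest total of non-negative weights on the members of $B$ such that each source reaches total weight at most one. This is the fractional matching number, which Wang, Guo and Ramon (2014) use as an effective sample size. Put
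$$\gamma=\min_{B\subseteq N}\max\{\kappa(B),\kappa(N\setminus B)\}.$$

**Theorem 3.** *Under the standing assumption, write $q=1-p$. The smallest worst-case error probability, $q-\mathrm{Adv}(m)$, satisfies*
$$\tfrac12K^{-n}q^{\gamma}\le q-\mathrm{Adv}(m)\le2^nq^{\gamma}.$$
*If at most two sources suffice to reach all voters, then $\mathrm{Adv}(m)=0$ for all $m$. Otherwise $\gamma>1$, and so $\mathrm{Adv}(m)>0$ for all $m$ close enough to 1.*

The requirement that no two sources reach everyone has the same form as the $Q^2$ condition in secure computation (Hirt and Maurer 2000).

Two remarks clarify the scope of these results.

First, influence between opinions can be admitted, provided no opinion causes a background variable. Delete all effects of opinions from the network, and apply our definitions to the voters who remain. A rule can ignore the deleted voters. Conversely, each deleted variable may copy a direct cause that is an opinion or an effect of one, so that each deleted voter duplicates a fixed remaining voter. Hence the deletion changes neither $\mathrm{Adv}$ nor the existence of a superior rule.

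Second, we assess reliability situation by situation, whereas the classical theorem averages over states. Suppose $Z=\{\mathbf x\}$, and the state has no causes and is a cause of every opinion. The prior and the mechanisms used in the different states can then be chosen separately. If competence is required in every state, $\mathrm{Adv}$ is unchanged when reliability is averaged, because the prior may concentrate on one state. Theorem 1 is unchanged too: superiority on average implies safety for the same reason, and the counterexample in our proof works for the uniform prior.

## 4 Application to majority and plurality voting

Theorem 1 concerns the existence of a good rule. To assess particular rules, we show that safety alone is restrictive. A *clique* is a set of pairwise linked voters. Let $\alpha$ be the smallest total of non-negative weights on cliques such that, for each voter, the cliques containing her have total weight one.

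**Theorem 4.** *Under the standing assumption, let $F$ be a safe rule.*

*(a) For each alternative $x$,*
$$F_x(o)=\frac1K+\sum_{i}\varphi_{x,i}\big(o_i,o_{\mathrm{Sep}(i)}\big)$$
*for some functions with $\sum_{a\in A}\varphi_{x,i}(a,\cdot)=0$.*

*(b) In every situation satisfying Classical Competence, the reliability of $F$ is at most $(Kp)^{\alpha}/K$.*

*(c) If every two voters are linked, then $F$ follows one voter, drawn by a lottery that does not depend on the opinions.*

For two alternatives coded as $\pm1$, part (a) says that the expected verdict is a weighted sum of the votes, in which each voter's weight depends only on voters separated from her.

Part (c) puts the two conclusions of Condorcet's theorem in conflict. In example (vi) with $K=2$ and Classical Competence, a known tail bound (Gavinsky et al. 2015) shows that the majority errs with probability at most $(4pq)^{n/4}$. So for each $p$ it becomes infallible as $n$ grows. But every safe rule has reliability exactly $p$, however large the group.

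**Theorem 5.** *Under the standing assumption, let $n\ge3$.*

*(a) For $K=2$ and odd $n$, majority voting is safe if and only if each voter is linked to at most one other voter.*

*(b) For $K\ge3$, plurality voting with uniform tie-breaking is safe if and only if no two voters are linked.*

For plurality voting, then, a causal guarantee of independence is necessary as well as sufficient. Majority voting tolerates isolated pairs and nothing more. These failures do not require strong influences. The proofs of Theorem 4 and of necessity in Theorem 5 need safety only in situations where shared sources shift the voters' response probabilities by an arbitrarily small amount (see the remark after Lemma 3).

## 5 Conclusion

Theorems 1–3 divide the networks satisfying our standing assumption into the four classes of Table 2.

*Table 2: When can a group be guaranteed to beat an individual?*

| causal condition | guarantee under Classical Competence |
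|---|---|
| $d=1$ | at all margins, by one rule |
| $1<d<\infty$ | at all margins, but not by one rule |
| $d=\infty$, and no two sources reach everyone | at high margins, but not at low ones |
| at most two sources reach everyone | at no margin |

A designer who wants a guarantee need not insulate all members from one another. It is enough to arrange depth one, provided the voting rule takes account of who is separated from whom.

The results have limits. They concern worst cases, and the constants are not optimized. They compare the group with an individual, and not with its subgroups. They give no guarantee on hard problems, where competence fails given the background. For networks in the third row of Table 2, the exact set of margins with a positive advantage remains open.

## A Appendix: Proofs

We prove four lemmas and then the results in their order of appearance. For a signed measure $e$ on $A^n$, write $\langle e,f\rangle=\sum_oe(o)f(o)$ and $\|e\|=\sum_o|e(o)|$. The *mass* of $e$ is $\langle e,1\rangle$.

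Call a law on $A^n$ *admissible* if it can be generated from independent finite-valued variables $\xi_s$, one for each source, with each $\mathbf o_i$ a function of $(\xi_s)_{s\in S_i}$. A variable $\xi_s$ may have any finite number of independent components. So any group with a common source can be given randomness that nobody else uses.

**Lemma 1.** *For each $x\in A$, the laws of the profile in situations with state $x$ are exactly the admissible laws.*

*Proof.* Consider a situation. By the Markov condition, each variable can be represented as a function of its direct causes and a finite-valued noise term, with the noise terms independent. Define new variables $\mathbf v^\circ$ by the same equations, substituting the constants in $z$ wherever background variables occur as arguments. For an opinion or background variable $\mathbf t$, the variable $\mathbf t^\circ$ depends only on the noise in $\mathrm{Up}(\mathbf t)$.

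By induction along the network, the background equals $z$ if and only if $\mathbf t^\circ=z_{\mathbf t}$ for all $\mathbf t\in Z$, and in that event $\mathbf v^\circ=\mathbf v$ for all $\mathbf v$. Each condition $\mathbf t^\circ=z_{\mathbf t}$ concerns a single source. So the noise vectors of the sources remain independent given $z$, and the law is admissible.

Conversely, take an admissible law. Sources containing only background variables reach nobody and can be ignored. In every other source $s$, let one non-background variable draw a *label* with the law of $\xi_s$. Let the other non-background variables draw labels uniformly from the range of $\xi_s$. All draws are independent.

Each variable that is neither an opinion nor in the background records its label and the values of its direct causes. An opinion or background variable $\mathbf t$ then has access to all labels in $\mathrm{Up}(\mathbf t)$, since by the standing assumption no route to $\mathbf t$ passes through another opinion. Let each $\mathbf t\in Z$ be uniform on $A$ if these labels agree, and uniform on $A\setminus\{x\}$ otherwise. Put $z=(x,\dots,x)$.

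Two sets $\mathrm{Up}(\mathbf t)$ overlap only in non-background variables. So conditioning on $z$ amounts to conditioning on the labels agreeing within each source. The common labels are then independent and distributed like the $\xi_s$. Let each voter apply her prescribed function to them. ∎

The next lemma is a quantitative form of the known fact that perfect agreement requires a common ancestor (see Steudel and Ay 2015).

**Lemma 2.** *Let $C$ be a non-empty group, and for $j\in C$ let $y_j$ be a function of $(\xi_s)_{s\in S_j}$. Suppose the $y_j$ all coincide with probability at least $1-\delta$. Then there is a function $h$ of $(\xi_s)_{s\in S(C)}$ that equals all the $y_j$ with probability at least $1-(n+1)\delta$.*

*Proof.* Write $C=\{j_1,\dots,j_b\}$ and let $\xi'$ be an independent copy of $\xi$. Put $\xi^0=\xi$. Obtain $\xi^t$ from $\xi$ by substituting $\xi'_s$ for $\xi_s$ whenever $s\notin S_{j_1}\cap\dots\cap S_{j_t}$. Each $\xi^t$ has the law of $\xi$, and $y_{j_t}(\xi^{t-1})=y_{j_t}(\xi^t)$.

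With probability at least $1-(b+1)\delta$, the $y_j$ coincide at each of $\xi^0,\dots,\xi^b$. In that event $y_j(\xi)=y_{j_1}(\xi^b)$ for all $j\in C$. Fix a value of $\xi'$ at which the conditional probability of this event is largest, and let $h=y_{j_1}(\xi^b)$. ∎

Let $P$ be a coherent partition. Let $\Omega_P$ be the set of profiles in which each cell $C$ holds a common opinion $o_C$. A *$P$-law* is a law on $\Omega_P$ in which each $\mathbf o_C$ is generated from $(\xi_s)_{s\in S(C)}$. Every $P$-law is admissible. It is *unbiased* if each $\mathbf o_C$ is uniform.

A signed measure on $\Omega_P$ is *$P$-balanced* if, for each cell $C$, its marginal on $C$ together with the cells separated from $C$ does not depend on $o_C$.

**Lemma 3.** *The $P$-balanced measures are exactly the real linear combinations of unbiased $P$-laws.*

This is a relative of the theorem of Evans (2018) on the dimension of latent-variable models. We give a direct proof.

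*Proof.* Under an unbiased $P$-law, $\mathbf o_C$ is uniform and independent of the family of cells separated from $C$. So the law is balanced.

For the converse, identify $A$ with $\mathbb Z_K$ and $\Omega_P$ with the group $A^P$. For a character $\chi=\prod_C\chi_C$, let $T$ be the set of cells with non-trivial $\chi_C$. If some cell in $T$ is separated from all other cells in $T$, then $\langle e,\chi\rangle=0$ for every balanced $e$.

For every other character, we construct an unbiased $P$-law $\nu$ with $\langle\nu,\chi\rangle\ne0$. For each pair of distinct non-separated cells $C,D\in T$, place an independent fair sign in a source in $S(C)\cap S(D)$. Let $\sigma_C$ be the product of the signs of the pairs containing $C$. Each $\sigma_C$, $C\in T$, is a fair sign, and $\prod_{C\in T}\sigma_C=1$. Given the signs, let the cells choose independently. A cell $C\in T$ chooses $a$ with probability
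$$\frac{1+\sigma_C\operatorname{Re}\chi_C(a)}{K},$$
and the other cells choose uniformly. This law is unbiased. For $C\in T$, the conditional mean of $\chi_C(\mathbf o_C)$ is $\sigma_C$ if $\chi_C^2$ is trivial, and $\sigma_C/2$ otherwise. Hence $\langle\nu,\chi\rangle>0$.

Each translate $\nu_t(o)=\nu(o-t)$ is also an unbiased $P$-law. The Fourier transform of $\sum_t\overline{\chi(t)}\,\nu_t$ is non-zero at $\chi$ and zero at every other character. So every balanced measure is a complex combination of unbiased $P$-laws. Now take real parts. ∎

*Remark.* The proof still works if $\sigma_C$ is multiplied by any $\eta\in(0,1]$ in the choice probabilities. So laws with arbitrarily weak shared influences already span the balanced measures.

Fix a margin $m$. For an unbiased $P$-law $\nu$, let $\nu^x$ be the law obtained by letting each cell independently switch to $x$ with probability $m$. This is a $P$-law with all marginals $\pi_x$. By Lemma 1, it occurs in a situation with state $x$ satisfying Classical Competence.

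If $F$ is safe, then $\langle\nu^x,F_x\rangle\ge p$. Letting $m\to0$ gives $\langle\nu,F_x\rangle\ge1/K$. These $K$ numbers sum to one, so each equals $1/K$. Lemma 3 now yields
$$\langle e,F_x\rangle=\frac1K\langle e,1\rangle\quad\text{for all safe }F\text{, all }x\text{ and all }P_0\text{-balanced }e.\tag{1}$$

We next construct a benchmark. Given a coloring of the voters with two colors, let $\beta_x$ be the law under which each color holds a common opinion, the two opinions being independent with law $\pi_x$. Define $\beta$ likewise with uniform opinions. These laws need not be admissible. Since $\max_x\pi_x(a)\pi_x(b)=\pi_a(a)\pi_a(b)$, every rule satisfies
$$\frac1K\sum_x\langle\beta_x,F_x\rangle\le\frac1K\sum_{a,b}\pi_a(a)\pi_a(b)=p.\tag{2}$$

**Lemma 4.** *Let $k$ be an integer with $2\le k\le d$. There is a coloring such that, for $1\le r\le k-1$, every unbiased $P_r$-law $\nu$ and every $x$, the measures $\nu-\beta$ and $\nu^x-\beta_x$ are $P_{r-1}$-balanced.*

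*Proof.* Form the graph on the cells of $P_{k-2}$ whose edges join separated cells. Two of its vertices lie in the same cell of $P_{k-1}$ if and only if a walk of even length joins them. An odd cycle would put two separated cells into one cell of $P_{k-1}$, contradicting coherence. So the graph has a proper two-coloring. This coloring is constant on the cells of $P_{k-1}$, and hence on those of $P_r$. All measures in the statement therefore live on $\Omega_{P_r}\subseteq\Omega_{P_{r-1}}$.

Let $C$ be a cell of $P_{r-1}$, contained in the cell $C'$ of $P_r$. We show that the marginals in the definition of balance vanish. This is clear if no cell of $P_{r-1}$ is separated from $C$. Otherwise, all such cells lie in one cell $D'$ of $P_r$. Enlarging groups preserves separation, so $C'$ and $D'$ are separated. For the same reason, $C$ and any cell separated from it lie in separated cells of $P_{k-2}$, so $C'$ and $D'$ have different colors.

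Thus the opinions of $C'$ and $D'$ are independent with law $\pi_x$ under both $\nu^x$ and $\beta_x$. They are independent and uniform under both $\nu$ and $\beta$. ∎

**Proof of Theorem 1.** Clearly (b) implies (a).

*(a) implies (c).* Suppose $d\ge2$ and $F$ is superior, hence safe. Take any margin, any unbiased $P_1$-law $\nu$, and the coloring of Lemma 4 for $k=2$. Each $\nu^x-\beta_x$ is $P_0$-balanced and has mass zero. By (1) and (2),
$$\frac1K\sum_x\langle\nu^x,F_x\rangle=\frac1K\sum_x\langle\beta_x,F_x\rangle\le p.$$
So the reliability is at most $p$ in one of these situations, a contradiction.

*(c) implies (b).* Always tossing a coin between $j$ and $l$ gives the average competence. An arbiter $i$ changes the chance of a correct decision only if $\{\mathbf o_j,\mathbf o_l\}=\{x,y\}$ for some $y\ne x$. By Lemma 1, $\mathbf o_i$ is independent of $(\mathbf o_j,\mathbf o_l)$. So in this event the chance rises from $\frac12$ to
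$$\tfrac12+\tfrac12[\Pr(\mathbf o_i=x)-\Pr(\mathbf o_i=y)]>\tfrac12.$$
If Arbitration gained nothing, any two voters with an available arbiter would almost surely be both right or both wrong. The correctness indicators would then almost surely coincide within each cell of $P_1$. Some cell has no common source, so Lemma 2 with $\delta=0$ makes its indicators almost surely constant. This contradicts $0<p_j<1$. ∎

**Proof of Theorem 2.**

*Proof of part (a).* For voters $i,j,l$ and an alternative $y$, define
$$\begin{aligned}W^{ijl}_y(o)={}&\big(1_{o_i=o_j}-1_{o_i=o_l}\big)\big(1_{o_j=y}-1_{o_l=y}\big)\\&+m\,1_{o_j\ne o_l}\Big(\frac2K-1_{o_j=y}-1_{o_l=y}\Big).\end{aligned}$$
Then $|W^{ijl}_y|\le2$ and $\sum_yW^{ijl}_y=0$. Moreover, $W^{ijl}_y(o)$ can be negative only if $y\in\{o_j,o_l\}$.

For $1\le r\le d$, let $\mathcal T_r$ be the set of triples $(i,j,l)$ such that, in $P_{r-1}$, the cell of $i$ is separated from the cells of $j$ and of $l$. Put $b=48n^4$ and $\theta=2m/(Kb)$, and define
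$$F_y(o)=\frac1n\sum_{i}1_{o_i=y}+\frac1{4n^4}\sum_{r=1}^d\theta^{r-1}\sum_{(i,j,l)\in\mathcal T_r}W_y^{ijl}(o).$$
Since $\theta\le\frac12$, the second term has absolute value at most $1/n$. It is negative only if $y$ has a vote, and it sums to zero over $y$. So $F$ is a rule. The first term contributes the average competence to its reliability.

Fix a situation in which all margins are at least $m$. Let $\delta_r$ be the probability that some cell of $P_r$ is not unanimous, so that $\delta_0=0$.

*Step 1: an independent arbiter.* Suppose $\mathbf o_i$ were independent of $(\mathbf o_j,\mathbf o_l)$, and consider the conditional mean of $W_x^{ijl}$ given that pair.

- It is zero if the two opinions agree.
- It is $2m/K$ if they differ and both are wrong.
- It is at least $m+m(2/K-1)=2m/K$ if exactly one is right.

So the mean would be at least $\frac{2m}K\Pr(\mathbf o_j\ne\mathbf o_l)$.

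*Step 2: approximate independence.* Let $(i,j,l)\in\mathcal T_r$. Apply Lemma 2 to the cells of these voters in $P_{r-1}$. We obtain variables $h_i,h_j,h_l$, each differing from the corresponding opinion with probability at most $(n+1)\delta_{r-1}$. By separation, $h_i$ is independent of $(h_j,h_l)$.

The law of $(h_i,h_j,h_l)$ is within total variation distance $3(n+1)\delta_{r-1}$ of the law of $(\mathbf o_i,\mathbf o_j,\mathbf o_l)$. It is also within that distance of the product of the laws of $\mathbf o_i$ and $(\mathbf o_j,\mathbf o_l)$. As $W_x^{ijl}$ takes values in $[-2,2]$, Step 1 gives
$$\mathbb E\,W_x^{ijl}\ge\frac{2m}K\Pr(\mathbf o_j\ne\mathbf o_l)-24(n+1)\delta_{r-1}.$$

*Step 3: summation.* Enlarging groups preserves separation, so the sets $\mathcal T_r$ increase with $r$. By induction, the pairs $(j,l)$ occurring in $\mathcal T_r$ connect each cell of $P_r$. Hence $\sum_{\mathcal T_r}\Pr(\mathbf o_j\ne\mathbf o_l)\ge\delta_r$. Since $|\mathcal T_r|\le n^3$,
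$$\sum_{\mathcal T_r}\mathbb E\,W_x^{ijl}\ge b(\theta\delta_r-\delta_{r-1}).$$
The sum over $r$ telescopes. So $F$ exceeds the average competence by at least $b\theta^d\delta_d/(4n^4)=12\,\theta^d\delta_d$.

Some cell of $P_d$ has no common source. By Lemma 2, a member's opinion equals a constant with probability at least $1-(n+1)\delta_d$. Her most likely opinion is $x$, so $\delta_d\ge(1-\max_ip_i)/(n+1)$. The claim follows, because $\theta=m/(24Kn^4)$ and $12/(n+1)\ge n^{-d}$.

*Proof of part (b).* The idea is to build mixtures of situations that differ across states almost exactly as the benchmark laws $\beta_x$ do. We start at $P_{k-1}$ and cancel the remaining error at successively finer partitions.

*Step 1: cancellation.* For each coherent $P$, use Lemma 3 to fix a basis $\mathcal U_P$ of the $P$-balanced measures consisting of unbiased $P$-laws. Let $(e_x)_{x\in A}$ be $P$-balanced measures of mass zero. Expand $e_x=\sum_{\nu\in\mathcal U_P}a_{x,\nu}\nu$, put $t=\max_{x,\nu}|a_{x,\nu}|$, and let $\lambda_{x,\nu}=t-a_{x,\nu}\ge0$. Then
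$$e_x+\sum_\nu\lambda_{x,\nu}\nu=\omega,\qquad\sum_\nu\lambda_{x,\nu}=\Lambda\le c_0\max_y\|e_y\|.\tag{3}$$
Here $\omega=t\sum_\nu\nu$ and its mass $\Lambda$ do not depend on $x$. There are finitely many partitions, so one constant $c_0\ge1$ serves for all of them.

*Step 2: iteration.* Take the coloring of Lemma 4, or any coloring if $k=1$. For an unbiased $P_r$-law $\nu$ with $r\le k-1$, let
$$\Delta_x(\nu)=(\nu^x-\nu)-(\beta_x-\beta).$$
It has mass zero, and $\|\Delta_x(\nu)\|\le(2n+4)m$. If $r\ge1$, it is $P_{r-1}$-balanced by Lemma 4. Put $c=(2n+4)c_0$.

For $r=k-1,k-2,\dots,0$ we construct measures
$$\mu_x=M\beta_x+\rho+e_x\qquad(x\in A)\tag{4}$$
with the following properties.

- Each $\mu_x$ is a non-negative combination of admissible laws with marginals $\pi_x$, and has mass $M\ge1$.
- Neither $M$ nor $\rho$ depends on $x$, and $\rho$ and $e_x$ have mass zero.
- $\|e_x\|\le(cm)^{k-r}$, and $e_x$ is $P_{r-1}$-balanced if $r\ge1$.

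For $r=k-1$, take any unbiased $P_{k-1}$-law $\nu$, and put $\mu_x=\nu^x$, $M=1$, $\rho=\nu-\beta$ and $e_x=\Delta_x(\nu)$.

Given (4) for some $r\ge1$, apply (3) with $P=P_{r-1}$. Since $\nu^x=\nu+\beta_x-\beta+\Delta_x(\nu)$,
$$\mu_x+\sum_\nu\lambda_{x,\nu}\nu^x=(M+\Lambda)\beta_x+(\rho+\omega-\Lambda\beta)+\sum_\nu\lambda_{x,\nu}\Delta_x(\nu).$$
The last sum has norm at most $\Lambda(2n+4)m\le(cm)^{k-r+1}$. So this is (4) for $r-1$, with all the listed properties.

*Step 3: conclusion.* Suppose a rule $F$ guarantees reliability $v$ at margin $m$. Use (4) with $r=0$. As $\sum_xF_x=1$ and $\rho$ has mass zero, (2) gives
$$Mv\le\frac1K\sum_x\langle\mu_x,F_x\rangle\le Mp+(cm)^k.$$
Hence $v-p\le(cm)^k$.

For the final assertions of the theorem, combine (a) with $k=d$ if $d$ is finite, and let $k\to\infty$ otherwise. ∎

**Proof of Proposition 1.** Take voters $u_1,\dots,u_d,v_0,\dots,v_d$, with the conventions of Table 1. Call the following groups *forbidden*: $\{v_0,\dots,v_d\}$ and, for $1\le r\le d$, the groups $\{u_r,v_0,\dots,v_{r-1}\}$ and $\{u_r,v_r\}$. Give a shared cause to every group that contains no forbidden group. Two cells are then separated exactly when their union contains a forbidden group.

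We claim that for $r\le d-1$ the cells of $P_r$ are $V_r=\{v_0,\dots,v_r\}$, $U_r=\{u_1,\dots,u_r\}$ (absent if $r=0$), and single voters. This holds for $r=0$. Such a partition is coherent, and its separated pairs are

- $(V_r,U_r)$ and $(V_r,u_{r+1})$;
- $(u_l,v_l)$ for $l>r$;
- $(V_r,v_d)$, if $r=d-1$.

For $r<d-1$, the next round thus adds $u_{r+1}$ to $U_r$ and $v_{r+1}$ to $V_r$, and does nothing else. This proves the claim. For $r=d-1$, the next round creates a cell containing $v_0,\dots,v_d$, which has no common source. ∎

**Proof of Theorem 3.** We use the inequality of Finner (1992). Let $f_i\ge0$ be a function of the independent variables $(\xi_s)_{s\in S_i}$, and let $w_i\ge0$ satisfy $\sum_{i:s\in S_i}w_i\le1$ for every $s$. Then
$$\mathbb E\prod_if_i^{w_i}\le\prod_i(\mathbb Ef_i)^{w_i}.$$
Applied to error indicators, it shows that all members of $B$ are wrong with probability at most $q^{\kappa(B)}$.

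*Upper bound.* Let $D_y=\{i:o_i\ne y\}$, and select a $y$ minimizing $\kappa(D_y)$. If $y\ne x$ is selected, then $N\setminus D_x\subseteq D_y$, so
$$\kappa(D_x)\ge\kappa(D_y)\ge\kappa(N\setminus D_x).$$
Thus $\kappa(D_x)\ge\gamma$. Summing over the possible sets $D_x$ bounds the error probability by $2^nq^\gamma$.

*Lower bound.* Let $B$ attain $\gamma$, let $x\ne y$, and let $o^*$ be the profile that equals $y$ on $B$ and $x$ elsewhere. Given a rule $F$, we may assume $F_x(o^*)\le\frac12$, by interchanging $x$ with $y$ and $B$ with $N\setminus B$ if necessary. By linear programming duality, there are numbers $t_s\ge0$ with $\sum_st_s=\kappa(B)$ and $\sum_{s\in S_i}t_s\ge1$ for all $i\in B$.

In state $x$, let each source independently be *bad* with probability $q^{t_s}$. A voter in $B$ errs if all her sources are bad, which has probability at most $q$. Otherwise she errs independently, with the probability that brings her total error probability to $q$. Voters outside $B$ err independently with probability $q$. Wrong opinions are chosen independently and uniformly.

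This law is admissible and has marginals $\pi_x$. All sources are bad with probability $q^{\kappa(B)}\ge q^\gamma$, and in that event $o^*$ has probability at least $K^{-n}$. So $F$ errs with probability at least $\frac12K^{-n}q^\gamma$.

*The two cases.* If at most two sources reach everyone, color each voter by one of them that reaches her. The laws $\beta_x$ are then admissible, and (2) gives $\mathrm{Adv}(m)=0$. Otherwise, for each $B$, one of $B$ and $N\setminus B$ is a group of some size $g\ge2$ without a common source. Giving each member weight $1/(g-1)$ shows that its value of $\kappa$ exceeds one. So $\gamma>1$, and $2^nq^\gamma<q$ for small $q$. ∎

**Proof of Theorem 4.**

*Part (a).* The sums $\sum_i\varphi_i(o_i,o_{\mathrm{Sep}(i)})$ with $\sum_a\varphi_i(a,\cdot)=0$ form a linear space. Its annihilator is the space of $P_0$-balanced measures. By (1), these measures annihilate $F_x-1/K$, so this function belongs to the first space.

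*Part (b).* Let $\nu$ be the law of the profile, let $t=1/(Kp)$, and let $(w_Q)$ be clique weights attaining $\alpha$. Independently of the profile and of each other, let the cliques $Q$ be *quiet* with probabilities $t^{w_Q}$. A voter keeps her opinion if all her cliques are quiet, which has probability $t$. Otherwise she independently adopts a uniformly chosen wrong opinion.

Each new opinion is uniform, since $tp=1/K$. Voter $i$ shares neither a source nor a clique with any member of $\mathrm{Sep}(i)$, so the new law is $P_0$-balanced. All cliques are quiet with probability $t^\alpha$. By (1), $1/K\ge t^\alpha\langle\nu,F_x\rangle$.

*Part (c).* By (a), $F_x$ is a sum of functions of single opinions. Applying safety to independent voters and letting $m\to1$ gives $F_y(y,\dots,y)=1$. So $F_x$ attains its minimum, zero, at $(y,\dots,y)$ for every $y\ne x$. Each summand is therefore minimized by every $y\ne x$, and
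$$F_x(o)=\sum_iw_{x,i}1_{o_i=x}$$
with $w_{x,i}\ge0$. Finally, $\sum_iw_{o_i,i}=1$ for all profiles $o$, so $w_{x,i}$ does not depend on $x$. ∎

**Proof of Theorem 5.**

*Part (a), necessity.* Code the alternatives as $\pm1$, and suppose voter 2 is linked to voters 1 and 3. Take independent fair signs $\sigma,\sigma'$, and put $\mathbf o_1=\sigma$, $\mathbf o_2=\sigma\sigma'$ and $\mathbf o_3=\sigma'$. Let the other voters be independent and fair, with vote sum $D$. This law is admissible and unbiased.

The first three votes sum to $3$ with probability $\frac14$, and to $-1$ otherwise. As $D$ is even and symmetric, the expected verdict is
$$\tfrac14[\Pr(D=0)+2\Pr(D=2)]-\tfrac34\Pr(D=0)=\tfrac12[\Pr(D=2)-\Pr(D=0)]<0.$$
For a safe rule it would be zero, by (1).

*Part (a), sufficiency.* Code correct opinions as $+1$, so that each has mean $m$. The voters form mutually independent blocks of size one or two. Condition on which pairs disagree, and note that those pairs cancel out. The remaining blocks have independent signs $\sigma_b$ with means at least $m$, since an agreeing pair has mean $m/\Pr(\text{the pair agrees})$. The verdict is an odd, non-decreasing function $f(\sigma)\in\{\pm1\}$.

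We need $\mathbb Ef\ge m$, an inequality of the type due to Moore and Shannon (1956). Extend $f$ multilinearly to the solid cube. Since $f(0)=0$,
$$f(\sigma)=\sum_b\sigma_ba_b,\qquad a_b=\int_0^1\partial_bf(t\sigma)\,dt .$$
Each $a_b$ is non-negative and does not depend on $\sigma_b$. Also $\sum_ba_b\ge|f(\sigma)|=1$. Therefore $\mathbb Ef\ge m\sum_b\mathbb Ea_b\ge m$, and the reliability is at least $(1+m)/2=p$.

*Part (b), sufficiency.* With independent voters, plurality voting selects a state of maximal likelihood. So it maximizes reliability averaged uniformly over states, and does at least as well as following one voter. By symmetry, its reliability is the same in each state.

*Part (b), necessity.* Suppose voters 1 and 2 are linked, and let $x,a,b$ be distinct alternatives. Let $\phi(o_1,o_2)$ be the probability that $x$ wins when the other voters are independent and uniform. Compare two unbiased admissible laws with $\mathbf o_1$ uniform. In the first, $\mathbf o_2=\mathbf o_1$. In the second, $\mathbf o_2$ is obtained from $\mathbf o_1$ by interchanging $a$ and $b$. The two winning probabilities of $x$ differ by $\frac2K[\phi(a,b)-\phi(a,a)]$. By (1), it suffices to show that $\phi(a,b)>\phi(a,a)$.

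Condition on which of the other voters choose from $\{a,b\}$, say $r$ of them, and on the votes of the rest. The winning chance of $x$ is then a function $\psi$ of the absolute difference between the totals of $a$ and $b$. This function is non-increasing, because moving a vote from the smaller total to the larger cannot help $x$.

Let $D$ be a sum of $r$ independent fair signs. Summation by parts shows that the conditional value of $\phi(a,b)-\phi(a,a)$ is
$$\mathbb E\psi(|D|)-\mathbb E\psi(|D+2|)=\sum_t[\psi(t)-\psi(t+2)]\,[\Pr(D=t)-\Pr(D=t+2)],$$
where $t$ runs over the non-negative numbers $r,r-2,\dots$. All terms are non-negative.

With positive probability, exactly $\lfloor n/2\rfloor$ of the other voters choose $x$ and the rest choose from $\{a,b\}$. Then $r+2=\lceil n/2\rceil$. If $n$ is even, $\psi(r)=1$ and $\psi(r+2)=\frac12$. If $n$ is odd, $\psi(r)>0=\psi(r+2)$. In both cases the term with $t=r$ is positive. ∎
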